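# Asymptotic mixed normality of the maximum likelihood estimator for a latent Ewens–Pitman partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Pitman–Yor mixture the Ewens–Pitman partition is not observed, and the likelihood of its parameters $(\alpha,\theta)$ is a sum over all partitions of the sample. We find the limit of this likelihood for location mixtures on the line whose noise is a two-sided sum of $\beta$ exponential variables. This class includes Laplace mixtures. The maximum likelihood estimator of $\alpha$ is asymptotically mixed normal and efficient at the rate $n^{-\kappa/2}$, where $\kappa=\alpha/(2+(2\beta-1)\alpha)$. Its random variance is a functional of the $\alpha$-diversity and the mixture density, explicit up to two constants. We also obtain valid confidence intervals, a Bernstein–von Mises theorem, and a polynomial lower bound on the relaxation time of samplers that update $\alpha$ given the partition.

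## 1 Introduction

For $0<\alpha<1$ and $\theta>-\alpha$, the Ewens–Pitman law gives a partition $\Pi_n$ of $\{1,\dots,n\}$ with $K_n$ blocks the probability
$$
p_{\alpha,\theta}(\Pi_n)=\frac{\prod_{i=1}^{K_n-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\prod_{U\in\Pi_n}\prod_{i=1}^{|U|-1}(i-\alpha).
$$
The ratio $K_n/n^\alpha$ converges to a positive random variable $\mathsf M$, the $\alpha$-diversity. Koriyama, Matsuda and Komaki [17] determined the limit law of the maximum likelihood estimator (MLE) based on $\Pi_n$. Its error in $\alpha$, multiplied by $n^{\alpha/2}$, converges to $N/\sqrt{I_\alpha\mathsf M}$. Here $N$ is an independent standard normal variable and $I_\alpha$ is the Fisher information of the Sibuya distribution.

In clustering and density estimation the partition is latent. Each block draws a location from a base measure $G$, and each member of the block is observed as that location plus noise with density $k$. Equivalently,
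$$
P\sim\mathrm{PY}(\alpha,\theta,G),\qquad X_1,\dots,X_n\mid P\ \overset{\rm iid}{\sim}\ f:=k*P, \tag{1.1}
$$
where PY denotes the Pitman–Yor process. The log-likelihood is
$$
\ell_n(\alpha,\theta)=\log\sum_{\Pi_n}p_{\alpha,\theta}(\Pi_n)\prod_{U\in\Pi_n}\int\prod_{i\in U}k(X_i-x)\,G(dx). \tag{1.2}
$$
Empirical Bayes methods maximize (1.2), and hierarchical Bayes methods multiply it by a prior. The theory for an observed partition does not apply to either. Its information comes from the small blocks, which the noise conceals.

### 1.1 Contribution

Let the noise be $b_1E_1+\dots+b_\beta E_\beta$ with independent standard exponentials $E_j$, and let $G$ have density $g$ on $[0,1]$. Section 2.1 gives the precise assumptions. Put $b=|b_1\cdots b_\beta|$ and
$$
\kappa=\frac{\alpha}{2+(2\beta-1)\alpha},\qquad q_n=(n/b^2)^\kappa,\qquad w(x)=\frac{(\mathsf M g(x))^{2\kappa/\alpha}}{f(x)^{\kappa}}. \tag{1.3}
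$$
We prove that the experiment is locally asymptotically mixed normal and that the MLE satisfies
$$
\sqrt{q_n}\,(\hat\alpha_n-\alpha)\Rightarrow N/\sqrt{\mathcal I},
$$
where $N$ is independent of
$$
\mathcal I=I_{\alpha,\beta}\int_0^1w\,dx+I'_{\alpha,\beta}\,\min_{t\in\mathbb R}\int_0^1w\Big(\log\frac wg-t\Big)^2dx. \tag{1.4}
$$
The positive constants $I_{\alpha,\beta}$ and $I'_{\alpha,\beta}$ depend only on $(\alpha,\beta)$ and are defined in Section 3.1.

The sample resolves about $q_nw(x)$ clusters per unit length near $x$, so $q_n\int w$ replaces $K_n$ as the effective sample size. The second term of (1.4) arises because clusters are resolved down to different sizes in different places. For Laplace noise and $\alpha=1/2$, hiding the partition changes the optimal rate from $n^{-1/4}$ to $n^{-1/14}$. The limit of $\hat\theta_n$ does not change.

Likelihood-ratio intervals and credible intervals for $\alpha$ have asymptotically exact coverage, and neither requires the constants in (1.4). We also show that a reversible sampler which alternates between $\alpha$ and the partition has relaxation time at least of order $n^{\alpha-\kappa}$.

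### 1.2 Prior literature

The closest work is [17], which Koriyama [16] extended to a class of Gibbs partitions. For samples from a fixed regularly varying population, Favaro and Naulet [9] gave rates, and Franssen and van der Vaart [10] proved asymptotic normality and a Bernstein–von Mises theorem. Ascolani, Beraha and Favaro [2] classified the limits of the MLE under more general sampling schemes. All these papers observe the partition.

For mixtures, updating the partition parameters from data goes back at least to Escobar and West [8]. The asymptotic theory has mainly concerned other targets: the density [23], the mixing measure [3, 11], and the number of components [21]. We are not aware of a limit distribution for the MLE or the posterior of $\alpha$ in a mixture model.

Aït-Sahalia and Jacod [1] computed the Fisher information for directly sampled stable processes. Bickel, Ritov and Rydén [5] treated the MLE for finite-state hidden Markov chains. In our problem the hidden process is heavy tailed, and it also determines the noise level.

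We borrow several ideas. Bracketing an experiment between a smaller and a larger one, both made of independent windows, was used by Gloter and Jacod [12] for noisy diffusions. The Gaussian approximation follows Carter [7] and Brown, Carter, Low and Zhang [6]. The link between missing information and slow data augmentation is due to Liu, Wong and Kong [20]. The main new step is to show that the two bracketing experiments have the same information, although neither likelihood is explicit.

### 1.3 Organization

Section 2 gives the assumptions and standard tools, and Section 3 states the results. Section 4 outlines the argument, and Section 5 discusses its scope. The proofs are in Appendices A–D.

## 2 Notation and preliminaries

### 2.1 The model

We assume throughout that $G$ and $k$ are known and satisfy the following conditions.

- The density $g$ of $G$ is continuous and positive on its support $[0,1]$.
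- The kernel $k$ is the density of $\sum_{j\le\beta}b_jE_j$, where the $b_j$ are nonzero and not all of the same sign.

The Laplace density corresponds to $(b_1,b_2)=(1,-1)$. Asymmetric Laplace densities and variance-gamma densities with integer shape are also included. The kernel is positive and Lipschitz, $k'$ has bounded variation, and
$$
Dk=\delta_0,\qquad D=\prod_{j\le\beta}(1+b_j\partial).
$$
We write $D^*$ for the formal adjoint, $\mathbb P_{\alpha,\theta}$ for the joint law of $P$, the partitions and the observations, and $\alpha_h=\alpha+h/\sqrt{q_n}$.

### 2.2 Stable random measures

Write $\zeta(v)=\int v\,d\zeta$ and $|\zeta|=\zeta(1)$. Let $Q_{a,y}$ be the law of the random measure on $[0,1]$ with
$$
\mathbb Ee^{-\zeta(v)}=\exp\Big(-e^y\int v^a\,dG\Big),\qquad v\ge0 .
$$
We use the following facts from [22, Chapters 3–4]. If $\zeta\sim Q_{a,y}$, then $\zeta/|\zeta|\sim\mathrm{PY}(a,0,G)$, with diversity $\mathsf M=e^y|\zeta|^{-a}$. Moreover,
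$$
\frac{d\mathbb P_{a,\theta}}{d\mathbb P_{a,0}}=T_{a,\theta}(\mathsf M):=\frac{\Gamma(\theta+1)}{\Gamma(\theta/a+1)}\mathsf M^{\theta/a}. \tag{2.1}
$$
Finally, $\mathbb E_{a,0}\mathsf M^p=\Gamma(1+p)/\Gamma(1+ap)$ for $p>-1$. On a compact parameter set, the densities (2.1) are therefore bounded in $L^{1+\delta}$ for some $\delta>0$.

Randomizing the total mass removes the normalization.

**Lemma 2.1.** *Let $\tau$ be independent of $P$, with a continuous density $\pi$ of compact support in $(0,\infty)$. Under $\mathbb P_{a,0}$, the pair $(y,\zeta)=(\log(\tau^a\mathsf M),\tau P)$ has law*
$$
a^{-1}|\zeta|\,\pi(|\zeta|)\,dy\,Q_{a,y}(d\zeta).
$$

*Proof.* Write $P=Z/|Z|$ with $Z\sim Q_{a,0}$. Given $Z$, the variable $u=\tau/|Z|$ has density $|Z|\pi(u|Z|)$. Substitute $y=a\log u$ and $\zeta=uZ$. ∎

### 2.3 Regular experiments

Consider densities $p$ indexed by a Euclidean parameter $\vartheta$ and an auxiliary index in a metric space. We call the family *regular* if $\sqrt p$ is differentiable in $\vartheta$ in $L^2$, and both $\sqrt p$ and its derivative are jointly $L^2$-continuous in the two indices. We use two standard facts.

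**(R1)** The law of a statistic in a regular family is regular, and its score is the conditional expectation of the original score [13, Section I.7; 18]. Continuity in the auxiliary index is inherited by generalized dominated convergence. Indeed, marginalization is $L^1$-continuous, and $|\dot p|^2/p$ computed for a marginal is at most the marginal of $|\dot p|^2/p$.

**(R2)** Consider independent observations from a regular family, whose indices approach a compact set and whose average information converges. Their joint law is locally asymptotically normal (LAN), locally uniformly in the parameter. If the limiting information is nonsingular, one scoring step from a discretized estimator with the parametric rate gives an efficient estimator, asymptotically linear in the score [4, Chapter 2; 19].

The affinity of two finite measures is $\operatorname{Aff}(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$. It is superadditive and does not decrease under Markov kernels. For measures of bounded mass it is uniformly continuous in total variation.

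## 3 Main result

### 3.1 Fisher information

We first define the counterpart of the Sibuya information. Let $\vartheta=(a,c)\in(0,1)\times\mathbb R$. On the window $[0,L]$, let $\zeta$ have Laplace exponent $e^c\int v^a\,ds$, and set
$$
dY=F\,ds+dW,\qquad F=H*\zeta,\qquad H(s)=\frac{s_+^{\beta-1}}{(\beta-1)!}.
$$
Here $W$ is an independent Brownian motion. Consider two experiments:

- $\mathcal E_L^+$ observes $Y$ and the terminal state $\mu=(F(L),\dots,F^{(\beta-1)}(L))$.
- $\mathcal E_L^-$ observes $dY$ modulo polynomial drifts of degree less than $\beta$.

**Proposition 3.1.** *Both experiments are regular. Their Fisher information matrices $J_L^\pm(\vartheta)$ satisfy, for integers $L$,*
$$
J_L^-/L\preceq J\preceq J_L^+/L,\qquad \lim_{L\to\infty}J_L^-/L=\lim_{L\to\infty}J_L^+/L=J,
$$
*where $J=J(\vartheta)$ is continuous and positive definite.*

With $J=J(\alpha,0)$, the constants in (1.4) are
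$$
I_{\alpha,\beta}=J_{11}-J_{12}^2/J_{22},\qquad I'_{\alpha,\beta}=J_{22}/\alpha^2 .
$$

### 3.2 Maximum likelihood estimator

Let $A\subset(0,1)$ and $\Theta$ be compact intervals with $\min\Theta>-\min A$. Let $(\hat\alpha_n,\hat\theta_n)$ be any maximizer of $\ell_n$ on $A\times\Theta$. The set $\Theta$ may be a single point and need not contain the true $\theta$, so the quasi-MLE with a plug-in value of $\theta$ is covered.

Let $\psi$ be the digamma function. The map $\varphi_\alpha(z)=\psi(1+z)-\alpha\psi(1+\alpha z)$ is an increasing bijection from $(-1,\infty)$ onto $\mathbb R$ [17].

**Theorem 3.2.** *Let $\alpha$ be interior to $A$ and let $\theta>-\alpha$. Under $\mathbb P_{\alpha,\theta}$ there are random variables $\Delta_n$ with*
$$
(\Delta_n/\sqrt{\mathcal I},\mathsf M,f)\Rightarrow(N,\mathsf M,f),
$$
*where $N\sim N(0,1)$ is independent of $(\mathsf M,f)$, such that the following hold.*

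*(A) Uniformly for bounded $h$ and $t\in\Theta$,*
$$
\ell_n(\alpha_h,t)-\ell_n(\alpha,0)=h\Delta_n-\tfrac12h^2\mathcal I+\log T_{\alpha,t}(\mathsf M)+o_p(1).
$$

*(B) We have $\sqrt{q_n}(\hat\alpha_n-\alpha)=\Delta_n/\mathcal I+o_p(1)$. The estimator $\hat\theta_n$ converges in probability to the point of $\Theta$ nearest to $\alpha\varphi_\alpha^{-1}(\log\mathsf M)$.*

*(C) Give $(a,t)$ a continuous positive prior density on $A\times\Theta$, or on $A$ if $\Theta$ is a point. The total variation distance between the posterior of $a$ and $N(\hat\alpha_n,(q_n\mathcal I)^{-1})$ tends to zero in probability.*

**Corollary 3.3.** *In the setting of Theorem 3.2:*

*(A) We have $2\{\ell_n(\hat\alpha_n,\hat\theta_n)-\max_{t\in\Theta}\ell_n(\alpha,t)\}\Rightarrow\chi_1^2$. Profile likelihood sets and equal-tailed credible intervals for $\alpha$ have asymptotically their nominal coverage.*

*(B) Let $l$ be a bounded even loss that is nondecreasing on $[0,\infty)$. Every estimator $\tilde\alpha_n$ satisfies*
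$$
\lim_{R\to\infty}\liminf_n\sup_{|h|\le R}\mathbb E_{\alpha_h,\theta}\,l\big(\sqrt{q_n}(\tilde\alpha_n-\alpha_h)\big)\ge\mathbb E\,l(N/\sqrt{\mathcal I}),
$$
*and equality holds for $\hat\alpha_n$.*

### 3.3 Application to posterior sampling

A common way to sample the posterior is to alternate between updating the partition and updating the discount. The partition determines the discount to within $n^{-\alpha/2}$, while the posterior has width $n^{-\kappa/2}$. This mismatch slows the chain.

**Corollary 3.4.** *In the setting of Theorem 3.2(C), consider a Markov chain that is reversible for the posterior and whose state includes $(a,\Pi_n)$. Suppose each transition leaves at least one of $a$ and $\Pi_n$ unchanged. Then its spectral gap is $O_p(n^{-(\alpha-\kappa)})$.*

The bound holds even if the whole partition is redrawn exactly from its conditional law in one step.

## 4 Proof highlights

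An interval of length $1/q$ typically has $P$-mass of order $q^{-1/\alpha}$. After convolution with $k$, features of this size are comparable with the sampling noise when $q^{2/\alpha+2\beta-1}\asymp n$. This gives $q_n$. At that scale, the data in a short interval resemble the process $Y$ of Section 3.1.

We divide $[0,1]$ into windows of length about $L/q_n$. Since $Df=P$, different windows interact only through solutions of the homogeneous equation. Discarding these solutions gives independent versions of $\mathcal E_L^-$. Revealing them gives independent versions of $\mathcal E_L^+$.

To show that the two choices are asymptotically equivalent, we insert $\beta$ large, closely spaced atoms near each end of a long window. Such groups already occur there, so the insertion cannot be detected. Their masses have a nearly flat distribution, which absorbs the unknown boundary conditions.

The larger experiment then bounds the affinity between $\alpha$ and $\alpha_h$ from below. The smaller experiment provides a statistic that attains this bound. The two facts together identify the likelihood ratio.

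| | Observed partition [17] | Latent partition |
|---|---|---|
| Effective sample size | $\mathsf Mn^\alpha$ | $q_n\int w$ |
| Information per unit | $I_\alpha$ | $J(\alpha,0)$ |
| Limiting variance depends on | $\mathsf M$ | $\mathsf M$ and $f$ |
| Source of normality | martingale | independent windows |

## 5 Discussion

We have no closed form for $J$, although Proposition 3.1 brackets it by convergent bounds from finite windows.

The proof relies on windows interacting through finitely many numbers. This is why we work on the line with kernels that solve a differential equation. Gaussian kernels, kernels of fractional smoothness and higher dimensions are not covered. In those cases a boundary has infinitely many degrees of freedom, and the insertion argument would have to be replaced.

## A Analysis of the Fisher information

### A.1 Regularity of a window

We need slightly perturbed windows. For $u\in\mathbb R^\beta$, let $D_u=\prod_j(\partial+u_j)$, and let $H_u$ be its fundamental solution vanishing on $(-\infty,0)$. For a positive $\rho\in C[0,L]$, let $\zeta$ have Laplace exponent $e^c\int v^a\rho\,ds$, and put $F=H_u*\zeta$. Define $\mathcal E_L^\pm$ as before, with $\ker D_u$ in place of the polynomials. Section 3.1 is the case $(u,\rho)=(0,1)$.

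**Lemma A.1.** *For $(u,\rho)$ near $(0,1)$, both experiments are regular.*

*Moreover, for each $p<\infty$, the measure $\zeta$ is a function of the parameters and a variable $(\omega,U)$ with a regular law, where $U$ includes $\mu$. The score of $(\omega,U)$ has locally bounded $p$th moments. So does $\|\partial_\vartheta F\|_2$, where the derivative is taken at fixed $(\omega,U)$.*

*Proof.* Let $s_1<s_2<\cdots$ be unit Poisson arrivals and let $t_i$ be uniform on $[0,L]$. Let $\xi_i$ have density $p_0(x)\propto\exp\{-1/((x-1)(2-x))\}$ on $(1,2)$. Take the $t_i$ and $\xi_i$ independent of each other and of the arrivals. By Campbell's formula [15], we may write
$$
\zeta=\sum_ix_i\delta_{t_i},\qquad x_i=\xi_iz_i,\qquad z_i=\Big(\frac{e^cL\rho(t_i)}{\Gamma(1-a)\,\mathbb E\xi_1^a\;s_i}\Big)^{1/a}.
$$

Fix $\beta$ disjoint closed subintervals of $(0,L)$, and call the first $t_i$ in each a *pivot*. Let $\nu$ be the larger of the last pivot index and a fixed integer $\nu_0$. It has geometric tails and is independent of $(s_i)$.

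Put $\omega=((s_i),(t_i),(\xi_i)_{i>\nu})$, whose law does not depend on the parameters. Let $U$ consist of $\mu$ and the non-pivot masses $x_i$ with $i\le\nu$.

The vector $\mu=\sum_ix_i(H_u^{(j)}(L-t_i))_{j<\beta}$ is linear in the masses. The matrix multiplying the pivot masses is of Vandermonde type at $u=0$, so it has a uniformly bounded inverse for small $u$. Hence $(\omega,U)$ determines the pivot masses. At fixed $(\omega,U)$, their $\vartheta$-derivatives and $\|\partial_\vartheta F\|_2$ are bounded by a constant times
$$
S=\sum_{i>\nu}s_i^{-1/a}(1+|\log s_i|).
$$

Given $\omega$, the density of $U$ is a Jacobian, free of $\vartheta$, times $\prod_{i\le\nu}z_i^{-1}p_0(x_i/z_i)$. Its square root is smooth and compactly supported. Its score is at most
$$
C\sum_{i\le\nu}\big(1+|(p_0'/p_0)(\xi_i)|\big)\big(1+|\log s_i|+s_\nu^{1/a}S\big).
$$
Given $(\nu,s_\nu)$, the variable $s_\nu^{1/a}S$ is a Poisson sum. Its terms are at most $C(1+|\log s_\nu|)$ and its mean is at most $Cs_\nu(1+|\log s_\nu|)$. It therefore has moments of all orders, as does $(p_0'/p_0)(\xi_1)$. Also, $s_\nu^{-1/a}$ has any prescribed finite moment when $\nu_0$ is large. These bounds remain valid after taking the supremum over a compact parameter set. This proves the moment claims, and dominated convergence in $\omega$ proves regularity of $(\omega,U)$.

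Given $(\omega,U)$, the process $Y$ is a Gaussian shift whose drift is continuously differentiable in $\vartheta$. The same domination shows that $(\omega,U,Y)$ is regular. Now (R1) gives the claim for $\mathcal E_L^+$.

For $\mathcal E_L^-$, choose the representative of $dY$ modulo $\ker D_u$ that annihilates polynomials of degree less than $\beta$. Adjoin to $\omega$ the projection of $dW$ on those polynomials. The representative is then conditionally a Gaussian shift on a fixed subspace, and the same argument applies. ∎

### A.2 Proof of Proposition 3.1

**Step 1: the two limits.** The observation in $\mathcal E^+_{L+L'}$ is a function of independent observations from $\mathcal E_L^+$ and $\mathcal E_{L'}^+$. The observation in $\mathcal E^-_{L+L'}$ determines independent observations from $\mathcal E_L^-$ and $\mathcal E_{L'}^-$. Thus $J_L^+$ is subadditive, $J_L^-$ is superadditive, and $J_L^-\preceq J_L^+$. Fekete's lemma, applied to quadratic forms, gives limits $J^\pm$ with
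$$
J_L^-/L\preceq J^-\preceq J^+\preceq J_L^+/L .
$$

Each $J_L^-$ is positive definite. To see this, take a nonzero $v\ge0$ in $C_c^\infty(0,L)$ and $t>0$. The statistic
$$
\exp\Big(-t\int D_0^*v\,dY-\tfrac12t^2\|D_0^*v\|_2^2\Big) \tag{A.1}
$$
is observable in $\mathcal E_L^-$. It has bounded variance and mean $\exp(-e^ct^a\int v^a)$. If the score vanished in a direction $(\dot a,\dot c)$, this mean would have zero derivative. Then $\dot c+\dot a(\log t+\text{const})=0$ for all $t$, which forces $\dot a=\dot c=0$.

**Step 2: recovering the boundary states.** Fix a direction $\mathbf v$ and $h\in\mathbb R$. We construct a Markov kernel from $\mathcal E_L^-$ to $\mathcal E_L^+$ with arbitrarily small limiting error under both $\vartheta$ and $\vartheta+h\mathbf v/\sqrt L$.

Fix $\delta\in(0,1)$ and $R>0$. A *connector* on an interval of length $\delta$ is the following random measure. Divide the interval into $2\beta+1$ equal parts and place one atom uniformly in each even-numbered part. Give the $\beta$ atoms independent masses, uniform on $[R,2R]$.

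Choose $r_1$ and $L-r_2$ independently and uniformly in $\{1,\dots,\lfloor\sqrt L\rfloor\}$. Let $\gamma_1,\gamma_2$ be connectors on $[r_1-\delta,r_1]$ and $[r_2,r_2+\delta]$.

Adding a connector to a given unit cell changes the law of $\zeta$ by a density with bounded second moment. Indeed, by the Mecke formula this density is a product of $\beta$ independent Poisson sums of bounded functions on sets of finite intensity. Choosing the cell at random averages $\lfloor\sqrt L\rfloor$ independent such densities. Hence the laws of $\zeta$ and $\zeta+\gamma_1+\gamma_2$ differ by $o(1)$ in total variation.

Let $\zeta^\circ$ be the restriction of $\zeta$ to $[r_1,r_2]$, and put $F^\circ=H*\zeta^\circ$. The experiment $\mathcal E_L^-$ determines $dY^\circ=F^\circ ds+dW$ on $[r_1,r_2]$ modulo polynomials.

Let $p_1$ be the least-squares polynomial of degree less than $\beta$ fitted to $dY^\circ$ on $[r_1,r_1+1]$. Then $dY^\circ-p_1ds$ is observable. So is the least-squares polynomial $p_2$ fitted to $dY^\circ-p_1ds$ on $[r_2-1,r_2]$.

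Since $F^\circ$ is a polynomial beyond $r_2$, there are unique signed measures $\eta_j$, carried by the atoms of $\gamma_j$, such that
$$
H*\eta_1=-p_1\ \text{ on }[r_1,\infty),\qquad H*\eta_2=p_2+p_1-F^\circ\ \text{ on }[r_2+\delta,\infty).
$$
Least squares reproduces polynomials. The Taylor coefficients of the two right-hand sides, at $r_1$ and $r_2$ respectively, therefore depend only on $(\zeta,W)$ in the two fitting cells. They are $O_p(1)$, uniformly in $L$, $\delta$ and $R$. Inverting the Vandermonde matrix shows that the masses of $\eta_j$ are $O_p(\delta^{1-\beta})$. Consequently $H*\eta_j=O_p(1)$ on the connector's own interval.

The function $H*(\zeta^\circ+\eta_1+\eta_2)$ equals zero before $r_1-\delta$, equals $F^\circ-p_1$ on $[r_1,r_2]$, and equals $p_2$ after $r_2+\delta$. It is $O_p(1)$ on the two remaining intervals. We thus know its terminal state and its noisy version on $[r_1,r_2]$. Outside $[r_1,r_2]$ we know it up to an $L^2$ error $O_p(\sqrt\delta)$.

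Add the known contributions of $\gamma_1$ and $\gamma_2$, together with $\mathcal E^+$ observations for the margins $[0,r_1]$ and $[r_2,L]$. We generate the latter under $\vartheta$. By regularity, this costs $O(L^{-1/2})$ in squared Hellinger distance under the alternative.

The result is the $\mathcal E_L^+$ observation for $\zeta+\sum_j(\gamma_j+\eta_j)$, apart from the drift error just described. That error is independent of the noise in the margins, so it costs $O_p(\sqrt\delta)$ in conditional total variation. Next condition on $\zeta$, $W$ and the connector locations. Replacing $\gamma_j+\eta_j$ by $\gamma_j$ then costs $O_p(\delta^{1-\beta}/R)$.

Let $L\to\infty$, then $R\to\infty$, then $\delta\to0$. If $d_L^\pm(h)$ is the Hellinger distance between the two parameters in $\mathcal E_L^\pm$, we obtain
$$
d_L^+(h)\le d_L^-(h)+o(1). \tag{A.2}
$$

**Step 3: equality of the limits.** Both experiments are generated by sub-$\sigma$-fields $\mathcal G^\pm$ of $L$ independent copies of $\mathcal E_1^+$. Let $S_L$ be the normalized score of this product in direction $\mathbf v$, and let $j$ be its variance.

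On an enlarged space, take $\tilde S_L\sim N(0,j)$ with $\|\tilde S_L-S_L\|_2\to0$. By LAN, the likelihood ratio of the product is within $o(1)$ in $L^1$ of $\exp(h\tilde S_L-h^2j/2)$. The conditional expectation of this variable given $\mathcal G^\pm$ is $1+h\mathbb E[\tilde S_L\mid\mathcal G^\pm]+O(h^2)$ in $L^4$, uniformly in $L$.

Use $|\sqrt{1+x}-1-x/2|\le x^2$ for $x\ge-1$, together with (R1). This gives
$$
d_L^\pm(h)^2=\tfrac14h^2\,\mathbf v^\top(J_L^\pm/L)\mathbf v+O(|h|^3)+o(1).
$$
Insert this into (A.2), let $L\to\infty$, divide by $h^2$, and let $h\to0$. We get $J^+\preceq J^-$, so the limits coincide. Each quadratic form of the common limit is both a supremum and an infimum of continuous functions. It is therefore continuous. ∎

### A.3 Scaling

For $r>0$, the map $Y\mapsto r^{-1/2}Y(r\,\cdot)$ turns $\mathcal E^-_{rL}$ with parameter $(a,c)$ into $\mathcal E_L^-$ with parameter
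$$
\big(a,\ c+(1+a(\beta-\tfrac12))\log r\big).
$$
At $a=\alpha$, choose $r=e^{-2\kappa c/\alpha}$ so that the second coordinate is zero. Write $J[\mathbf v]=\mathbf v^\top J\mathbf v$. The chain rule and $L\to\infty$ give
$$
J(\alpha,c)[(h,t)]=e^{2\kappa c/\alpha}\,J(\alpha,0)\big[\big(h,\ t-h(2\beta-1)\kappa c/\alpha\big)\big]. \tag{A.3}
$$

## B Reduction to independent windows

### B.1 Gaussian approximation

Let $\mathcal L$ be the set of restrictions to $[0,1]$ of the functions $k*\zeta$, where $\zeta$ is a measure on $[0,1]$ with $1/2\le|\zeta|\le2$. It is compact in $C[0,1]$. Its members are uniformly positive and Lipschitz, and their derivatives have uniformly bounded variation.

**Lemma B.1.** *Fix $\varepsilon>0$, and let $\sigma_n$ converge uniformly to a positive continuous function. On $[0,1]$, consider a Poisson process of intensity $n\lambda$ and the process $dY=\lambda\,dx+\sigma_nn^{-1/2}dW$.*

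*Markov kernels not depending on $\lambda$ produce the first from the second when $\lambda\ge(1+\varepsilon)\sigma_n^2$, and the second from the first when $\sigma_n^2\ge(1+\varepsilon)\lambda$. The total variation errors tend to zero uniformly over such $\lambda\in\mathcal L$.*

*Proof.* Use $B=\lceil n^{2/5}\rceil$ equal bins, with bin means $\lambda_j$. Let $V_j$ be the tent functions interpolating at the bin midpoints, kept constant on the two outer half-bins. Then $\sum V_j=1$ and $\int V_j=1/B$. Put $\bar\lambda=\sum\lambda_jV_j$.

On an interior bin, $|\lambda-\bar\lambda|$ is at most $C/B$ times the variation of $\lambda'$ on that bin and its neighbours. On the outer bins it is at most $C/B$. Hence $n\|\lambda-\bar\lambda\|_2^2=O(nB^{-3})\to0$, and $\lambda$ may be replaced by $\bar\lambda$ in either experiment.

Redrawing each point of bin $j$ from the density $BV_j$ produces a Poisson process of intensity $n\bar\lambda$. The Poisson experiment is therefore asymptotically equivalent to its bin counts.

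If $Z$ is Poisson with mean $m$ and $U$ is uniform on $(-\frac12,\frac12)$, then $2\operatorname{sgn}(Z+U)|Z+U|^{1/2}$ is within squared Hellinger distance $C/m$ of $N(2\sqrt m,1)$ [6]. The count $Z$ can be recovered from this variable. Since $B^2/n\to0$, the counts are asymptotically equivalent to independent $N(2\sqrt{\lambda_j},B/n)$ variables.

Averaging $Y$ over bins gives independent $N(\lambda_j,s_j^2B/n)$ variables, where $s_j^2$ is the bin mean of $\sigma_n^2$. Conversely, suppose such variables are given with $s_j\le\sigma_n$ on the support of $V_j$. Interpolate them using the $V_j$. For a test function $v$, the resulting noise has variance
$$
\frac Bn\sum_js_j^2\Big(\int V_jv\Big)^2\le\frac1n\int\sigma_n^2v^2 .
$$
Adding independent Gaussian noise therefore produces $Y$ with drift $\bar\lambda$.

It remains to pass between the means $2\sqrt{\lambda_j}$ and $\lambda_j$. Split each Gaussian observation into two independent ones with the same mean, multiplying the variance by $1/\delta$ and $1/(1-\delta)$. The first gives a truncated estimate $\hat\lambda_j$. These estimates are uniformly consistent and satisfy $\mathbb E(\hat\lambda_j-\lambda_j)^4=O(B^2/n^2)$.

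Apply to the second observation the linearization at $\hat\lambda_j$ of the map $x\mapsto2\sqrt x$, or of its inverse. For small $\delta$, the assumed inequality makes every resulting variance smaller than required, with probability tending to one. We add noise to make up the difference. The errors in the means are $O((\hat\lambda_j-\lambda_j)^2)$, so their total expected Kullback–Leibler cost is $O(B^2/n)\to0$. ∎

### B.2 The window decomposition

Fix an integer $L$ and a positive continuous function $\sigma$. Let $q$ be the multiple of $L$ nearest to $q_n$, and put $n_q=b^2q^{1/\kappa}\sim n$. Divide $[0,1]$ into windows of length $L/q$ with left endpoints $x_i$, and write $\sigma_i=\sigma(x_i)$.

For $\zeta\sim Q_{a,y}$ and $\lambda=k*\zeta$, consider the model
$$
dY=\lambda\,dx+\sigma_in_q^{-1/2}dW\quad\text{on window }i. \tag{B.1}
$$
Map the part of $\zeta$ in window $i$ to $[0,L]$ by $x\mapsto q(x-x_i)$, and multiply it by $q^{1/\alpha}/\sigma_i$. The resulting measures $\zeta_i$ are independent. They are of the form in Appendix A.1, with
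$$
c_i=z+\log g(x_i)-a\log\sigma_i,\qquad z:=y+(a/\alpha-1)\log q,\qquad \rho_i=\frac{g(x_i+\cdot/q)}{g(x_i)} .
$$

Put $u_j=1/(b_jq)$. After rescaling (B.1) to unit noise, the drift in window $i$ is $\pm(n_q/q)^{1/2}\sigma_i^{-1}\lambda(x_i+\cdot/q)$, where the sign is that of $b_1\cdots b_\beta$. Since $D\lambda=\zeta$, applying $D_u$ to this drift gives $\zeta_i$. The drift is thus $H_u*\zeta_i$ plus an element of $\ker D_u$. Let $O^\pm$ be the collection of the $\mathcal E_L^\pm$ observations of all windows.

Then $Y$ determines $O^-$. Conversely, $O^+$ determines $Y$, and it determines $\lambda$ outside $[0,1]$. Indeed, the terminal state of a window gives the integral against $\zeta$, over that window, of every function in $\ker D^*$. When $x$ is outside the window, $k(x-\cdot)$ is such a function there. For every $x$, so is the difference between $k(x-\cdot)$ and the translate of the one-sided fundamental solution of $D$.

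Since $u\to0$ and $\rho_i\to1$ uniformly, Lemma A.1 and (R2) apply. Both $O^+$ and $O^-$ are LAN in $(a,z)$ at rate $\sqrt q$, along any sequence tending to $(\alpha,y)$. Their information matrices $\mathbf I_L^\pm(y,\sigma)$ are given by
$$
\mathbf I_L^\pm[(h,t)]=\int_0^1L^{-1}J_L^\pm(\alpha,\ y+\log g-\alpha\log\sigma)\,[(h,t-h\log\sigma)]\,dx .
$$
Put $w=(e^yg)^{2\kappa/\alpha}\sigma^{-2\kappa}$. Proposition 3.1, dominated convergence and (A.3) give
$$
\lim_{L\to\infty}\mathbf I_L^\pm[(h,t)]=\int_0^1w\;J(\alpha,0)\Big[\Big(h,\ t+\frac h\alpha\log\frac{w}{e^yg}\Big)\Big]dx. \tag{B.2}
$$
Let $\mathcal I(y,\sigma)$ be the minimum of (B.2) over $t$ when $h=1$, and let $t(y,\sigma)$ be the minimizer. Completing the square shows that $t(y,\sigma)$ is affine in $y$, that $\mathcal I(y,\sigma)$ is continuous, and that $\mathcal I(\log\mathsf M,\sqrt f)$ is the variable $\mathcal I$ in (1.4).

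Finally, the normalized scores are asymptotically independent of $\zeta$, viewed in the weak topology. To see this, delete the atoms of $\zeta$ larger than $\delta$. This changes $O_p(1)$ windows. The largest window score is $o_p(\sqrt q)$ before the deletion. The same holds afterwards, because each window then has its original law conditioned on an event of probability $1-o(1)$. The normalized score therefore changes by $o_p(1)$. After deletion it is independent of the deleted atoms, and those atoms approximate $\zeta$ as $\delta\to0$.

## C Local expansion of the likelihood

In this appendix $\theta=0$. Let $P_h^n$ be the law of $X_1,\dots,X_n$ under $\mathbb P_{\alpha_h,0}$, and put $\mathfrak a(h)=\mathbb E_{\alpha,0}\exp(-h^2\mathcal I/8)$.

**Lemma C.1.** *For every $h$, $\liminf_n\operatorname{Aff}(P_0^n,P_h^n)\ge\mathfrak a(h)$.*

*Proof.* Fix a small $\varepsilon$, and take $\tau$ in Lemma 2.1 with support in $[1+\varepsilon,1+2\varepsilon]$. A Poisson process of intensity $n\lambda=n\tau f$ has at least $n$ points with probability tending to one. It therefore generates the sample, and it suffices to bound the affinity for this process.

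Choose a finite continuous partition of unity $(\chi_r)$ on $\mathcal L$ and continuous functions $\sigma_r$ such that
$$
(1+\varepsilon)\sigma_r^2\le\lambda\le(1+2\varepsilon)\sigma_r^2\qquad\text{whenever }\chi_r(\lambda)>0. \tag{C.1}
$$
Put $\Phi_r(\zeta)=|\zeta|\pi(|\zeta|)\chi_r(k*\zeta)$. By Lemma 2.1, the law of the Poisson process at discount $a$ is $a^{-1}\sum_r\int\nu_{a,y,r}\,dy$. Here $\nu_{a,y,r}$ is its law under $Q_{a,y}$, weighted by $\Phi_r(\zeta)$.

In the $r$th integral for $a=\alpha_h$, substitute
$$
y_h=y+h\,t(y,\sigma_r)/\sqrt{q_n}-(\alpha_h/\alpha-1)\log q .
$$
This change of variable is affine, with slope tending to one. Superadditivity gives the lower bound
$$
(1+o(1))\,\alpha^{-1}\sum_r\int\operatorname{Aff}(\nu_{\alpha,y,r},\nu_{\alpha_h,y_h,r})\,dy .
$$

Fix $(r,y)$ and use (B.1) with $\sigma=\sigma_r$. On $\{\Phi_r>0\}$, Appendix B shows that $O^+$ generates the Poisson process on the whole line with error $o(1)$. Also, the last coordinate of the terminal state of window $i$ is $(1+o(1))|\zeta_i|$, uniformly in $i$. So $\Phi_r(\zeta)$ is within $o_p(1)$ of a bounded function of $O^+$ under both parameters.

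Let $\Lambda^+$ be the likelihood ratio of $O^+$. The last affinity is then at least $\mathbb E_{Q_{\alpha,y}}[\Phi_r\sqrt{\Lambda^+}]-o(1)$. The variables $\sqrt{\Lambda^+}$ are bounded in $L^2$. By LAN and asymptotic independence, the expectation converges to
$$
\mathbb E_{Q_{\alpha,y}}[\Phi_r]\,\exp\big(-\tfrac18h^2\,\mathbf I_L^+(y,\sigma_r)[(1,t(y,\sigma_r))]\big).
$$
Apply Fatou's lemma as $n\to\infty$ and then as $L\to\infty$. By (B.2) and Lemma 2.1, the resulting lower bound is
$$
\mathbb E_{\alpha,0}\sum_r\chi_r(\tau f)\exp\big(-\tfrac18h^2\,\mathcal I(\log(\tau^\alpha\mathsf M),\sigma_r)\big).
$$
By (C.1) and continuity, this tends to $\mathfrak a(h)$ as $\varepsilon\to0$. ∎

**Lemma C.2.** *There are randomized statistics $(\hat h_n,\hat{\mathcal I}_n,\hat{\mathsf M}_n)$, which may depend on $\alpha$, with the following property. For every rational $h$, under $\mathbb P_{\alpha_h,0}$,*
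$$
\hat{\mathcal I}_n-\mathcal I=o_p(1),\qquad\hat{\mathsf M}_n-\mathsf M=o_p(1),\qquad\big(\sqrt{\mathcal I}(\hat h_n-h),\mathsf M,f\big)\Rightarrow(N,\mathsf M,f).
$$
*In the limit, $(\mathsf M,f)$ has its $\mathbb P_{\alpha,0}$ law and $N$ is an independent standard normal variable.*

*Proof.* First consider (B.1) with parameter $(\alpha_h,y)$. Average over windows the statistic (A.1), with $t=1$ and $D_u$ in place of $D_0$. The average has variance $O(1/q)$. Its mean is locally Lipschitz in $a$ and strictly decreasing in $z$, with derivative locally bounded away from zero. Solving the moment equation with $a=\alpha$ therefore gives $\hat z=z+O_p(q^{-1/2})$.

Starting from $(\alpha,\hat z)$, fact (R2) gives an estimator $\hat a$ based on $O^-$ such that
$$
\sqrt{q_n}(\hat a-\alpha_h)\Rightarrow N\big(0,[\mathbf I_L^-(y,\sigma)^{-1}]_{11}\big). \tag{C.2}
$$
By Appendix B.2, this error is asymptotically independent of $\zeta$.

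Now start from the actual sample. Draw $\tau$ with support in $[1-2\varepsilon,1-\varepsilon]$ and keep a Poisson$(n\tau)$ number of observations. With error $o(1)$, this is a Poisson process of intensity $n\lambda=n\tau f$.

Choose $(\chi_r,\sigma_r)$ as in (C.1), with the roles of $\lambda$ and $\sigma_r^2$ exchanged. Let $\hat\lambda\in\mathcal L$ be a uniformly consistent estimate, such as the point of $\mathcal L$ nearest to a histogram. Select $r$ with probability $\chi_r(\hat\lambda)$. Up to $o(1)$ in total variation, this is selection with probability $\chi_r(\lambda)$.

Use Lemma B.1 to generate (B.1) with $\sigma_r$, and set
$$
\hat h_n=\sqrt{q_n}(\hat a-\alpha),\qquad\hat{\mathsf M}_n=e^{\hat z},\qquad\hat{\mathcal I}_n=\mathcal I(\hat z,\sigma_r).
$$
By Lemma 2.1, the joint law is within $o(1)$ of a mixture over $(r,y)$ of the Gaussian models weighted by $\Phi_r(\zeta)$. Asymptotic independence shows that this weighting preserves (C.2). The densities of $y$ converge in $L^1$ by Scheffé's lemma, so we may integrate over $y$.

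As $L\to\infty$, the variance in (C.2) tends to $1/\mathcal I(y,\sigma_r)$. As $\varepsilon\to0$, the pair $(y,\sigma_r)$ tends to $(\log\mathsf M,\sqrt f)$. A diagonal choice of $L=L_n$ and $\varepsilon=\varepsilon_n$ proves the claim for all rational $h$ at once. ∎

**Proposition C.3.** *Put $\Delta_n=\hat{\mathcal I}_n\hat h_n$. For every rational $h$ and every $t>-\alpha$, the expansion in Theorem 3.2(A) holds under $\mathbb P_{\alpha,0}$.*

*Proof.* Let $\Lambda=dP_h^n/dP_0^n$ and $V=\exp(h\Delta_n/2-h^2\hat{\mathcal I}_n/4)$. Let $V_R$ be $V$ truncated to $[1/R,R]$. Then
$$
\mathbb E_{\alpha,0}\frac{(V_R-\sqrt\Lambda)^2}{V_R}=\mathbb E_{\alpha,0}V_R+\mathbb E_{\alpha_h,0}V_R^{-1}-2\operatorname{Aff}(P_0^n,P_h^n).
$$
Let $n\to\infty$ and then $R\to\infty$. By Lemma C.2 and the normal moment generating function, each of the two expectations on the right tends to $\mathfrak a(h)$. Lemma C.1 now shows that the left side tends to zero.

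Since $\log V$ is tight, $\log\Lambda=2\log V+o_p(1)$. This proves the case $t=0$. It also shows that $P_0^n$ and $P_h^n$ are mutually contiguous.

For general $t$, (2.1) gives
$$
e^{\ell_n(\alpha_h,t)-\ell_n(\alpha_h,0)}=\mathbb E_{\alpha_h,0}[T_{\alpha_h,t}(\mathsf M)\mid X_1,\dots,X_n].
$$
The integrand is uniformly integrable and differs by $o_p(1)$ from the statistic $T_{\alpha,t}(\hat{\mathsf M}_n)$. The conditional expectation is therefore $T_{\alpha,t}(\hat{\mathsf M}_n)+o_p(1)$. Contiguity transfers this to $\mathbb P_{\alpha,0}$. ∎

## D Proofs for the MLE and the posterior

### D.1 Two global bounds

Write $\kappa(a)$ for the exponent in (1.3) at discount $a$.

**Lemma D.1.** *Uniformly on $A\times\Theta$, $\ \mathbb E_{a,t}(\partial_a\ell_n(a,t))^2\le Cn^{\kappa(a)}$.*

*Proof.* Use the windows of Appendix B.2 with $\alpha$ replaced by $a$, $L=1$ and $\sigma=1$. Move the discount along the path $z=0$, and set $P=\zeta/|\zeta|$. Weight the law by (2.1).

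Enlarge the sample by revealing the variables $(\omega_i,U_i)$ of Lemma A.1 for every window. With these fixed, the terminal states are fixed. Hence the derivative $\dot\lambda$ of $k*\zeta$ vanishes outside $[0,1]$, and
$$
n_q\|\dot\lambda\|_2^2=\sum_i\|\dot F_i\|_2^2 .
$$

The score of the enlarged experiment has three parts.

1. The window scores form a sum of $q$ independent centered variables under the unweighted law. Its $L^p$ norm is $O(\sqrt q)$ by Rosenthal's inequality.
2. The derivative of $\log T_{a,t}(\mathsf M)$ is $O(\log q+\|\dot\lambda\|_2/|\zeta|)$, because $|\zeta|=\int\lambda$.
3. The score of the sample given $\zeta$ is centered. Its conditional variance is at most $n\int\dot\lambda^2/(\lambda|\zeta|)\le Cn\|\dot\lambda\|_2^2/|\zeta|^2$.

At the point of differentiation $y=0$, so $|\zeta|$ is a standard positive stable variable and has all negative moments. Take $p$ large in Lemma A.1. Hölder's inequality and the $L^{1+\delta}$ bound on (2.1) show that the enlarged experiment has information $O(q)$. The same bounds justify differentiation in quadratic mean, and (R1) completes the proof. ∎

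**Lemma D.2.** *For each $\varepsilon>0$ there are events $B_n$, depending on the sample and an independent randomization, such that $\liminf_n\mathbb P_{\alpha,0}(B_n)\ge1-\varepsilon$. For every $p$, uniformly on $A\times\Theta$,*
$$
\mathbb P_{a,t}(B_n)\le C_p\big(1+\sqrt{q_n}\,|a-\alpha|\big)^{-p}. \tag{D.1}
$$
*There is also a compact set $\mathcal K\subset(0,\infty)$ such that $\mathbb P_{a,t}(B_n,\mathsf M\notin\mathcal K)=O(n^{-p})$ for every $p$, uniformly for $|a-\alpha|\le1/\log n$.*

*Proof.* Put $q=\lceil q_n\rceil$ and fix a nonzero $v\ge0$ in $C_c^\infty(0,1)$. For $0\le i<\lfloor\eta q\rfloor$, let $v_i$ be the multiple of $v(q\,\cdot-i)$ for which $G(v_i^\alpha)=1$. The constant $\eta>0$ is chosen below. Then $\|D^*v_i\|_2^2\le Cn$ and $\|D^*v_i\|_\infty=o(n)$.

Draw $N'\sim\text{Poisson}(n/2)$, and for $s=1,2$ define
$$
W_{i,s}=\prod_{j\le N'}\big(1-2s\,D^*v_i(X_j)/n\big).
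$$
Given $P$, these variables are independent over $i$, since the $v_i$ have disjoint supports. The Poisson generating functional and $Df=P$ give
$$
\mathbb E[W_{i,s}\mid P]=e^{-sP(v_i)},\qquad\mathbb E[W_{i,s}^p\mid P]\le\exp(C_p\|D^*v_i\|_2^2/n)\le C_p' .
$$

When $t=0$, write $P=Z/|Z|$ with $Z\sim Q_{a,0}$. The variables $Z(v_i)$ are independent. The deviation of the average of $e^{-rZ(v_i)}$ from its mean is bounded, uniformly in $r>0$, by the Kolmogorov distance between their empirical and average distribution functions. By symmetrization and the maximal inequality for Rademacher sums, this distance is $O(q^{-1/2})$ in every $L^p$.

Take $r=s/|Z|$ and apply Rosenthal's inequality conditionally on $P$. The averages $\bar W_s$ over $i$ satisfy
$$
\|\bar W_s-\Psi_s\|_p\le C_pq^{-1/2},\qquad\Psi_s=\operatorname{ave}_i\exp\big(-\mathsf Ms^aG(v_i^a)\big). \tag{D.2}
$$
Hölder's inequality extends (D.2) to all $t\in\Theta$.

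Let $o_\eta$ be the oscillation of $\log g$ on $[0,\eta]$. The function $a\mapsto\log\{G(v_i^a)/G(v_0^a)\}$ vanishes at $\alpha$ and has derivative $O(o_\eta)$. Therefore
$$
\frac{\log\Psi_2}{\log\Psi_1}=2^a\big(1+O(o_\eta|a-\alpha|)\big),
$$
whatever the value of $\mathsf M$. For small $\eta$, this ratio is at distance at least $c|a-\alpha|$ from $2^\alpha$. It equals $2^\alpha$ when $a=\alpha$.

Let $B_n$ be the event that
$$
N'\le n,\qquad \bar W_1,\bar W_2\in[R^{-1},1-R^{-1}],\qquad\Big|\frac{\log\bar W_2}{\log\bar W_1}-2^\alpha\Big|\le\frac{R'}{\sqrt q}.
$$
By (D.2), it has the required probability under $\mathbb P_{\alpha,0}$ if $R$ and then $R'$ are large.

If $\sqrt q\,|a-\alpha|$ exceeds a large constant, $B_n$ forces $\max_s|\bar W_s-\Psi_s|\ge c_R|a-\alpha|$. Markov's inequality gives (D.1).

For $|a-\alpha|\le1/\log n$ we have $G(v_i^a)\asymp1$. If $\mathsf M$ lies outside a large compact set, $B_n$ then forces $|\bar W_1-\Psi_1|\ge1/(2R)$. This gives the last claim. ∎

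### D.2 Proof of Theorem 3.2 and Corollary 3.3

The density (2.1) is a function of $\mathsf M$, so it suffices to prove the theorem under $\mathbb P_{\alpha,0}$. The limit of $\Delta_n$ is given by Lemma C.2.

Fix $t\in\Theta$. For $h$ with $\alpha_h\in A$, put
$$
\Lambda_n(h,t)=e^{\ell_n(\alpha_h,t)-\ell_n(\alpha,0)},\qquad\Xi(h)=1_{B_n}\Lambda_n(h,t)^{1/2}.
$$
Lemmas D.1 and D.2 give
$$
\mathbb E\,\Xi(h)^2\le C_p(1+|h|)^{-p},\qquad\mathbb E\,\Xi'(h)^2\le Cn^{\kappa(\alpha_h)-\kappa}\le C(1+|h|)^{C}. \tag{D.3}
$$
For the last inequality, the power of $n$ is bounded when $|h|\le\sqrt{q_n}/\log n$. For larger $|h|$, $n$ itself is bounded by a power of $|h|$.

The second bound in (D.3) makes $\Xi$ stochastically equicontinuous on bounded sets. Thus Proposition C.3 holds uniformly for bounded $h$. The same is true for each $t$ in a slightly larger interval than $\Theta$.

After subtracting the logarithm of the gamma factor in (2.1), $\ell_n(a,t)$ is convex in $t$. Pointwise convergence of convex functions is locally uniform, which proves (A).

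On a unit interval, $\sup\Xi^2\le\int\Xi^2+2\int|\Xi\,\Xi'|$. Apply the Cauchy–Schwarz inequality and (D.3) with large $p$, and sum over intervals. Also use $\sup_{t\in\Theta}\Lambda_n(h,t)\le C\{\Lambda_n(h,\min\Theta)+\Lambda_n(h,\max\Theta)\}$. We obtain
$$
\lim_{R\to\infty}\limsup_n\mathbb E\,1_{B_n}\Big[\sup_{|h|\ge R,\,t\in\Theta}\Lambda_n(h,t)+\int_{|h|\ge R}\sup_{t\in\Theta}\Lambda_n(h,t)\,dh\Big]=0. \tag{D.4}
$$

By (A) and (D.4), $\sqrt{q_n}(\hat\alpha_n-\alpha)$ is tight. The expression in (A) has its unique maximum in $h$ at $\Delta_n/\mathcal I$. Its derivative in $t$ is $\{\log\mathsf M-\varphi_\alpha(t/\alpha)\}/\alpha$, which is strictly decreasing. This proves (B).

The posterior density of $(h,t)$ is proportional to $\Lambda_n(h,t)$ times the prior density at $(\alpha_h,t)$. By (A) and (D.4), this product is within $o_p(1)$ in $L^1$ of $e^{h\Delta_n-h^2\mathcal I/2}\,T_{\alpha,t}(\mathsf M)$ times the prior density at $(\alpha,t)$. Normalizing and using (B) proves (C).

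The statistic in Corollary 3.3(A) equals $\Delta_n^2/\mathcal I+o_p(1)$, and the coverage of credible intervals follows from (B) and (C). Part (A) of the theorem, applied with $t=\theta$, is local asymptotic mixed normality. The inequality in Corollary 3.3(B) is the local asymptotic minimax theorem for such experiments [14, 19].

By Le Cam's third lemma, $\sqrt{q_n}(\hat\alpha_n-\alpha_{h_n})\Rightarrow N/\sqrt{\mathcal I}$ under $\mathbb P_{\alpha_{h_n},\theta}$ for every bounded sequence $h_n$. This gives equality for the MLE. ∎

### D.3 Proof of Corollary 3.4

Again it suffices to work under $\mathbb P_{\alpha,0}$. Let $\phi(a)$ be $\sqrt{q_n}(a-\alpha)$ truncated to $[-1,1]$. By Theorem 3.2(C), its posterior variance is bounded away from zero in probability. It remains to show that its Dirichlet form is $O_p(q_nn^{-\alpha})$.

Let $\tilde a=\log_2(K_n/K_{\lfloor n/2\rfloor})$, which is a function of $\Pi_n$, and put $\mathcal D=(\phi(a)-\phi(\tilde a))^2$. A transition that changes $a$ leaves $\tilde a$ fixed. By stationarity, the Dirichlet form is therefore at most $2\,\mathbb E[\mathcal D\mid X_1,\dots,X_n]$.

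To bound $\tilde a-a$ under $\mathbb P_{a,0}$, let observations arrive in continuous time at the atoms of $Z\sim Q_{a,0}$, at rates equal to their masses. The first visits to atoms form a Poisson process with mean function $s^a$. The $j$th arrival occurs at time $\Gamma_j/|Z|$, where $\Gamma_j\sim\text{Gamma}(j,1)$. Hence $K_j=\mathcal N(\Gamma_j^a\mathsf M)$ for a unit Poisson process $\mathcal N$.

Doob's inequality and gamma concentration now give, for every $p$,
$$
\big\|\min(1,|\tilde a-a|)\,1_{\{\mathsf M\in\mathcal K\}}\big\|_p=O(n^{-a/2}).
$$
Hölder's inequality extends this to $t\in\Theta$. Combine it with Lemma D.2 and the Cauchy–Schwarz inequality when $|a-\alpha|\le1/\log n$, and use (D.1) alone otherwise. Uniformly on $A\times\Theta$,
$$
\mathbb E_{a,t}[1_{B_n}\mathcal D]\le Cq_nn^{-\alpha}\big(1+\sqrt{q_n}|a-\alpha|\big)^{-2}+Cn^{-2}.
$$

Let $m_n$ be the marginal likelihood divided by $e^{\ell_n(\alpha,0)}$. Integrating the last bound against the prior gives
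$$
\mathbb E_{\alpha,0}\big[1_{B_n}\,m_n\,\mathbb E[\mathcal D\mid X_1,\dots,X_n]\big]\le Cq_n^{1/2}n^{-\alpha}.
$$
Theorem 3.2(A) gives $1/m_n=O_p(\sqrt{q_n})$. Since $\varepsilon$ in Lemma D.2 is arbitrary, the Dirichlet form is $O_p(q_nn^{-\alpha})$. ∎
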